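# THE PRICE OF SPARSISTENCY IN LARGE PRECISION MATRIX ESTIMATION UNDER COORDINATEWISE TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

A $p\times p$ precision matrix with bounded spectrum and $s$ nonzero off-diagonal entries can be estimated from $n$ observations with squared Frobenius error $(p+s)\log p/n$, provided that each coordinate of the data is sub-Gaussian. We ask what happens if the estimator must also be sparsistent, that is, estimate every zero as zero, uniformly over this model and with no lower bound on the nonzero entries. The price turns out to be polynomial for every estimator. When $(p+s)\log p/n$ is small, the best squared error for the inverse correlation matrix rises from $s/n$ to $\min(s^{3/2},sp^{1/2},p^2)/n$, up to logarithmic factors. For the precision matrix, when $(p+s)\log^2p=O(n)$, the usual rate is compatible with sparsistency if $s=O\{(p/\log p)^{2/3}\}$, and incompatible if $p^{2/3}\ll s\ll p^2/\log p$. For graphs of maximum degree $d\le p^{1/2-\epsilon}$, the exact order of the error is $p\min(1,d^2\log p/n)$. Recovering the graph when all nonzero entries exceed a small $\theta\le d^{-1/2}$ takes of order $d\log d\log p/\theta^2$ observations, for large $d\le p^{1-\epsilon}$. The polynomial losses occur even for uniformly bounded data.

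**1. Introduction.** An estimate of a sparse precision matrix $\Omega=\Sigma^{-1}$ usually has two uses. Its values enter portfolio weights and discriminant rules, and its nonzero entries are read as the edges of a network. The first use calls for a good rate of convergence. The second calls for sparsistency: with high probability, no zero of $\Omega$ is estimated as nonzero.

Rothman et al. (2008) obtained the squared Frobenius rate $(p+s)\log p/n$ for the $L_1$-penalized likelihood, and $s\log p/n$ for the inverse correlation matrix. Lam and Fan (2009) asked whether these rates can be had together with sparsistency. For these two matrices they assumed bounded eigenvalues and a sub-Gaussian tail for each coordinate, as did Bickel and Levina (2008b). Their analysis of the $L_1$-penalty needs $s=O(p)$ at best. For the SCAD penalty they removed this restriction, but assumed that every nonzero entry of $\Omega$ is of larger order than $\{(p+s)\log p/n\}^{1/2}$. It was left open whether some such restriction is inherent in the problem.

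Later results on selection use additional structure. Under coordinatewise tail conditions, Ravikumar et al. (2011) assumed irrepresentability. The entrywise bound of Cai, Liu and Luo (2011) carries the square of the largest column $\ell_1$ norm of $\Omega$, which can be of the order of the maximum degree $d$. For Gaussian data, Ren et al. (2015) removed both features and obtained the entrywise rate $(\log p/n)^{1/2}+d\log p/n$. Loh and Wainwright (2017) and Janková and van de Geer (2017) treated jointly sub-Gaussian vectors.

The lower bounds known to us, such as those of Wang, Wainwright and Ramchandran (2010) and Ren et al. (2015), use Gaussian laws. They cannot tell whether joint tail assumptions are needed. The closest study of the cost of excluding false positives is that of Song and Cheng (2018). For normal means and for regression with independent Gaussian covariates, they found this cost to be logarithmic.

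In this paper, we determine the cost under the distributional assumptions of Lam and Fan (2009). The restriction on $s$ applies to all estimators, and it begins at $s=p^{2/3}$, up to a logarithmic factor. In particular, it affects graphs of bounded average degree, and it is present when $p$ is much smaller than $n$. For graphs of given maximum degree we find the exact order of the cost, and also the exact order of the sample size needed to recover the graph.

The reason is that estimation in the Frobenius norm only requires each entry of the sample covariance matrix $S$ to be accurate. Deciding whether $\omega_{ij}=0$ involves the product $(\Omega y)_i(\Omega y)_j$ of two linear combinations. On an event of probability about $1/d$, the $d$ neighbors of $i$ and those of $j$ can all line up, although every coordinate stays bounded. Changing the law slightly on this event erases an edge of size $(d/n)^{1/2}$ and keeps $\Omega$ sparse. The main work is to make this possible for a constant fraction of all edges, and then to build an estimator which loses no more.

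We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_1$, $|\cdot|_\infty$ for entrywise norms. The off-diagonal part of $A$ is $A^-$, the $i$th column of $\Omega$ is $\omega_i$, and $\tau=(\log p/n)^{1/2}$. Positive constants $c,c_0,C,\ldots$ depend only on $M$ and $K$ below, and on $\epsilon$ where it appears.

**2. Sparsistent estimation of precision and inverse correlation matrices.**

2.1. *Technical conditions.* We observe $n$ independent copies of a mean zero vector $y\in\mathbb R^p$ with covariance matrix $\Sigma$. Fix $M\ge2$ and $K\ge4$, and assume:

(A) The eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.

(B) $\mathbb E\exp(y_j^2/K)\le2$ for every $j$.

These are condition (A) and the uniform form of condition (5.2) of Lam and Fan (2009). Let $W^2=\operatorname{diag}(\Sigma)$, and let $\Psi=W\Omega W$ be the inverse correlation matrix. Let $\mathcal E=\{(i,j):i\ne j,\ \omega_{ij}\ne0\}$. The class $\mathcal P_s$ consists of all laws satisfying (A) and (B) with $|\mathcal E|\le s$.

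For a class $\mathcal P$, let $\mathcal R(\Omega;\mathcal P)$ be the infimum of all $\rho$ for which some symmetric estimator satisfies, under every law in $\mathcal P$,

$$
P\{\hat\omega_{ij}\neq0\text{ for some }(i,j)\text{ with }\omega_{ij}=0\}\le0.02,\qquad
P\{\|\hat\Omega-\Omega\|_F^2>\rho\}\le0.02. \tag{2.1}
$$

Define $\mathcal R(\Psi;\mathcal P)$ in the same way. Lower bounds on $\mathcal R$ apply in particular to estimators whose false positive probability tends to zero uniformly. Our estimators fail with probability at most $1/p$.

2.2. *Algorithm based on deleting uncertified entries.* Split the sample in half. From the first half compute $S$, $\hat W^2=\operatorname{diag}(S)$, $\hat\Gamma=\hat W^{-1}S\hat W^{-1}$ and

$$
\tilde\Psi=\mathop{\arg\min}_{0\prec A\preceq M^2I}\{\operatorname{tr}(A\hat\Gamma)-\log|A|+C_1\tau|A^-|_1\},\qquad
\tilde\Omega=\hat W^{-1}\tilde\Psi\hat W^{-1}. \tag{2.2}
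$$

This is the estimator of Rothman et al. (2008), with a spectral constraint as in Loh and Wainwright (2017). Put $w_i=\tilde\Omega e_i$, $\ell_i=1+|w_i|_1^2$, $Z_i=w_i^Ty$ and $\lambda=\log p$.

Divide the second half into $\lceil80\log p\rceil$ groups of the largest possible common even size. Let $\operatorname{med}\{f\}$ be the median of the group averages of $f(y)$. Let $T_i$ be the median over groups of $(e_i-S'w_i)^T(e_i-S''w_i)$, where $S'$ and $S''$ are the sample covariance matrices of the two halves of a group. Define

$$
\begin{aligned}
\check\omega_{ij}&=e_j^Tw_i+e_i^Tw_j-\operatorname{med}\{Z_iZ_j\},\\
\hat v_{ij}&=2\operatorname{med}\{Z_i^2Z_j^2\}+1+C_2\ell_i\ell_j\lambda^2\tau^2,\\
\hat\gamma_i&=2(T_i)_++C_2(p\ell_i)^{1/2}\lambda\tau^2,\\
\delta_{ij}&=C_3\tau\hat v_{ij}^{1/2}+M(\hat\gamma_i\hat\gamma_j)^{1/2}.
\end{aligned} \tag{2.3}
$$

The constants $C_1,C_2,C_3$ are taken large enough in terms of $M$ and $K$. The final estimators $\hat\Psi$ and $\hat\Omega$ are obtained from (2.2) by setting to zero each off-diagonal entry with $|\check\omega_{ij}|\le\delta_{ij}$.

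The procedure consists of one convex program and elementary operations, and it does not use $s$. The first line of (2.3) is the de-sparsified estimator of Janková and van de Geer (2015), with a median of means [Nemirovsky and Yudin (1983)] in place of an average. The threshold bounds its standard error and its bias separately for each pair. Estimating the error of a pilot from fresh data, as $T_i$ does, follows Robins and van der Vaart (2006).

2.3. *Properties of sparsistent estimation.* Without the first requirement in (2.1), the squared errors $Cs\tau^2$ for $\Psi$ and $C(p+s)\tau^2$ for $\Omega$ are attained by (2.2); see Lemma 3. Put

$$
\varphi=\min(s^{3/2},\ sp^{1/2},\ p^2).
$$

THEOREM 1 (Rate under sparsistency). *Suppose that $\min(s,p)\ge50$, $s\le p^2$ and $(p+s)\log p\le c_0n$. Then*

$$
c\,\frac{\varphi}{n}\ \le\ \mathcal R(\Psi;\mathcal P_s)\ \le\ C\,\frac{\varphi\log^2p}{n}\Big\{1+\frac{(p+s)\log^2p}{n}\Big\}.
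$$

*The same bounds hold for $\mathcal R(\Omega;\mathcal P_s)$ after $Cp\log p/n$ is added on the right. If $s\le p$, the lower bound can be multiplied by $\log s$.*

*The upper bounds are attained by the estimators of Section 2.2. With probability at least $1-1/p$, these have no false positives under any law satisfying* (A) *and* (B), *sparse or not.*

Up to logarithms, sparsistency therefore multiplies the off-diagonal error by $\min(s^{1/2},p^{1/2},p^2/s)$. The two bounds differ by a factor of at most $C\log^3p$, and we do not determine the exact power of the logarithm.

COROLLARY 1 (Compatibility). *Let $p\to\infty$ and $(p+s)\log^2p=O(n)$. Consider estimators which, uniformly over $\mathcal P_s$, are sparsistent with probability tending to one and satisfy $\|\hat\Omega-\Omega\|_F^2=O_P\{(p+s)\log p/n\}$. Such estimators exist if $s=O\{(p/\log p)^{2/3}\}$. They do not exist if $p^{2/3}=o(s)$ and $s=o(p^2/\log p)$.*

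Thus some condition on signal strength is indispensable in the theorems of Lam and Fan (2009), whatever the penalty.

There is no such obstruction for a sparse covariance matrix. Under (B), thresholding $S$ at $C\tau$ is sparsistent and has off-diagonal squared error $Cs\tau^2$ [Bickel and Levina (2008a)]. Nor is there one for Gaussian precision matrices with $p\le n/2$, where a multiple of $S^{-1}$ is entrywise within $C\tau$ of $\Omega$.

The distinction between the two tail conditions appears in Lemma 2 of Lam and Fan (2009). That lemma asserts $|A(S-\Sigma)B|_\infty=O_P(\tau)$ under (B), for fixed $A,B$ of bounded norm. It is correct for $A=B=I$ and for Gaussian data, the cases used there, but it fails for the laws of Lemma 5 below.

The exponent $3/2$ persists when $p$ exceeds $n$.

THEOREM 2. *Suppose that $50\le s\le p$ and $s\log p\le c_0n$. Then*

$$
c\,\frac{s^{3/2}\log s}{n}\le\mathcal R(\Psi;\mathcal P_s)\le C\,\frac{s^{3/2}\log^2p}{n}\Big(1+\frac{s^{3/2}}n\Big).
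$$

These bounds agree up to a factor $C\log^2p$ when $s\le n^{2/3}$.

**3. Extension to graphs of given maximum degree.** Let $\mathcal D_d$ be the class of laws satisfying (A) and (B) for which each row of $\Omega^-$ has at most $d$ nonzero entries. For this class we obtain exact orders, and $p$ may be much larger than $n$.

3.1. *Properties of sparsistent estimation.*

THEOREM 3 (Rate under sparsistency). *Let $\epsilon>0$ and $8\le d\le p^{1/2-\epsilon}$. For every $n$, both $\mathcal R(\Omega;\mathcal D_d)$ and $\mathcal R(\Psi;\mathcal D_d)$ lie between two constant multiples of*

$$
p\min\Big(1,\ \frac{d^2\log p}{n}\Big).
$$

*The upper bound is attained in polynomial time.*

By comparison, (2.2) has squared error $Cpd\log p/n$. For $(n/\log p)^{1/2}\ll d\ll n/\log p$, the average error per row of (2.2) tends to zero. In the same range, under the conditions of the theorem, no sparsistent estimator improves on the worst case error of the identity matrix by more than a constant factor.

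3.2. *Properties of graph recovery.* Now assume that the nonzero entries are bounded below. Let $n^*(p,d,\theta)$ be the smallest sample size at which some procedure finds $\mathcal E$ with probability at least $0.98$, under every law in $\mathcal D_d$ with $\min_{(i,j)\in\mathcal E}|\omega_{ij}|\ge\theta$.

THEOREM 4 (Sample size for exact recovery). *There are constants $d_0$ and $\theta_0$ such that, for $d_0\le d\le p$, $0<\theta\le\theta_0$ and $d_\theta=\min(d,\theta^{-2})$,*

$$
c\,\frac{d_\theta\log d_\theta\,\log(ep/d_\theta)}{\theta^2}\le n^*(p,d,\theta)\le C\,\frac{d_\theta\log d_\theta\,\log p}{\theta^2}.
$$

The bounds match when $d_\theta\le p^{1-\epsilon}$. For Gaussian data, Theorem 3 of Ren et al. (2015) shows that $C(\theta^{-2}+d/\theta)\log p$ observations suffice. For $\theta\le1/d$, passing from Gaussian laws to condition (B) thus costs a factor of order $d\log d$.

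The upper bound comes from a refined analysis of the CLIME estimator of Cai, Liu and Luo (2011). It bounds the error in one entry by the Euclidean error of the entire column. The lower bound shows that this crude step cannot be improved in order by debiasing, by nonconvex penalties or by any other method.

REMARK 1. All the lower bounds hold for laws with $|y|_\infty\le3$, once the factors $\log s$ in Theorems 1 and 2 and $\log d_\theta$ in Theorem 4 are removed.

REMARK 2. With a single block of size about $s^{1/2}$, the proof of Theorem 4 shows that exact recovery in $\mathcal P_s$ is impossible at $\theta=c(s^{1/2}\log s/n)^{1/2}$. Here $s\le p^2$ is large and $s\log s\le n$. Thresholding (2.2) succeeds at $\theta=C(s\log p/n)^{1/2}$. We do not know the exact power of $s$ for this problem.

**4. Proofs.** We begin with six lemmas. The first four serve the upper bounds and the last two the lower bounds. Write $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and subexponential norms. By (B), $\|w^Ty\|_{\psi_2}\le C|w|_1$ for every fixed $w$.

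In the first two lemmas, $D\ge2$ and $\lambda=\log D$. The $w_i$ are any fixed vectors with $\|w_i\|\le C$ and $\ell_i=1+|w_i|_1^2\le CD$. We put

$$
Z_i=w_i^Ty,\qquad v_{ij}=\mathbb EZ_i^2Z_j^2,\qquad u_i=e_i-\Sigma w_i=\Sigma(\omega_i-w_i).
$$

LEMMA 1. *If $\|X\|_{\psi_2}^2\le C\ell$, $V\ge0$ and $\mathbb EV^2\le CD^6$, then $\mathbb EX^2V\le C\ell(\lambda\,\mathbb EV+1)$. In particular,*

$$
v_{ij}\le C\lambda\min(\ell_i,\ell_j),\qquad \mathbb EZ_i^2y_l^2\le C\lambda,\qquad
\mathbb EZ_i^4Z_j^4\le C\lambda^2\ell_i\ell_j(v_{ij}+1). \tag{4.1}
$$

PROOF. For $x>0$, the Cauchy–Schwarz inequality gives

$$
\mathbb EX^2V\le x\,\mathbb EV+(\mathbb EV^2)^{1/2}\big(\mathbb EX^41\{X^2>x\}\big)^{1/2}\le x\,\mathbb EV+CD^3\ell e^{-cx/\ell}.
$$

Take $x=C\ell\lambda$. Since $\mathbb EZ_i^2\le C$, the first two bounds in (4.1) follow from the choices $(X,V)=(Z_i,Z_j^2)$ and $(y_l,Z_i^2)$. For the third, use $(Z_i,Z_i^2Z_j^4)$ and then $(Z_j,Z_i^2Z_j^2)$. □

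LEMMA 2. *Let $\tau\le c$, and compute (2.3) with the present $w_i$ and $\lambda$. With probability at least $1-p^{-3}$, for all $i,j$,*

$$
|\check\omega_{ij}-\omega_{ij}|\le C\tau v_{ij}^{1/2}+M\|u_i\|\|u_j\|, \tag{4.2}
$$

$$
v_{ij}\le\hat v_{ij}\le C(v_{ij}+1+\ell_i\ell_j\lambda^2\tau^2). \tag{4.3}
$$

*If $D=p$, then on the same event, with $\eta_i=(p\ell_i)^{1/2}\lambda\tau^2$,*

$$
\|u_i\|^2\le\hat\gamma_i\le C(\|u_i\|^2+\eta_i). \tag{4.4}
$$

PROOF. Each group has at least $c\tau^{-2}$ observations. By the inequalities of Chebyshev and Hoeffding, the median of a group statistic is within two standard deviations of its mean, except with probability $p^{-10}$. We apply this to at most $3p^2$ statistics.

Expanding $u_i^T\Omega u_j$ gives

$$
\omega_{ij}=e_j^Tw_i+e_i^Tw_j-\mathbb EZ_iZ_j+u_i^T\Omega u_j,
$$

which proves (4.2). By (4.1),

$$
|\operatorname{med}\{Z_i^2Z_j^2\}-v_{ij}|\le C\tau\lambda\{\ell_i\ell_j(v_{ij}+1)\}^{1/2}\le(v_{ij}+1)/2+C\ell_i\ell_j\lambda^2\tau^2,
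$$

which proves (4.3).

Let $D=p$ and $A=\operatorname{cov}(Z_iy)$. Lemma 1 with $X=Z_i$ and $V=(z^Ty)^2$, $\|z\|=1$, gives $\|A\|\le C\ell_i\lambda$. Also $\operatorname{tr}A\le Cp\lambda$ by (4.1). The group statistic defining $T_i$ has mean $\|u_i\|^2$ and variance at most $C(\tau^2u_i^TAu_i+\tau^4\operatorname{tr}A^2)$. Since $\ell_i\le Cp$,

$$
\big|T_i-\|u_i\|^2\big|\le C\tau(\ell_i\lambda)^{1/2}\|u_i\|+C\eta_i\le\|u_i\|^2/2+C\eta_i.
$$

This proves (4.4). □

LEMMA 3. *Let $\tau\le c$ and $|\mathcal E|\le s$. With probability at least $1-p^{-3}$, the estimators (2.2) satisfy*

$$
\|\tilde\Omega\|\le C,\qquad\|\tilde\Psi-\Psi\|_F^2\le Cs\tau^2,\qquad\|\tilde\Omega-\Omega\|_F^2\le C(p+s)\tau^2.
$$

*Let $U$ be the set of nonisolated vertices and $w_i=\tilde\Omega e_i$. If $s\ge1$ and $s\tau^2\le1$, then on the same event,*

$$
\sum_{i\in U}\ell_i\le Cs,\qquad\sum_{i\in U}\|u_i\|^2\le Cs\tau^2,\qquad\max_{i}\|u_i\|^2\le Cs\tau^2. \tag{4.5}
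$$

PROOF. Bernstein's inequality gives $|S-\Sigma|_\infty\le C\tau$ with the stated probability. Hence $\|\hat W-W\|\le C\tau$, $\|\tilde\Omega\|\le C$ and $|\hat\Gamma-\Psi^{-1}|_\infty\le C_1\tau/2$. The matrix $\hat\Gamma-\Psi^{-1}$ has zero diagonal.

The matrix $\Psi$ is feasible in (2.2), and $-\log|A|$ is $M^{-4}$-strongly convex on the feasible set. Comparing the objective at $\tilde\Psi$ and at $\Psi$, with $\Delta=\tilde\Psi-\Psi$, yields

$$
M^{-4}\|\Delta\|_F^2+C_1\tau|(\Delta^-)_{\mathcal E^c}|_1\le3C_1\tau|\Delta_{\mathcal E}|_1\le3C_1\tau s^{1/2}\|\Delta\|_F.
$$

Therefore $\|\Delta\|_F^2\le Cs\tau^2$ and $|\Delta^-|_1\le Cs\tau$.

The $(l,i)$ entry of $\hat W^{-1}\Psi\hat W^{-1}-\Omega$ is at most $C\tau|\omega_{li}|$ in absolute value. So $\|w_i-\omega_i\|^2\le C(\tau^2+\|\Delta e_i\|^2)$. As $|U|\le s$, this proves all claims except the bound on $\sum\ell_i$.

For that bound, let $d_i$ be the degree of $i$. Then $\ell_i\le C(1+d_i+|\Delta^-e_i|_1^2)$, and $\sum_i|\Delta^-e_i|_1^2\le Cs^2\tau^2\le Cs$. □

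LEMMA 4. *Consider a law in $\mathcal D_d$ with $d\ge2$ and $d\tau\le c$. Let $w_i$ minimize $|w|_1$ subject to $|Sw-e_i|_\infty\le\mu$, where $\mu=C\tau(\log d)^{1/2}$. With probability at least $1-p^{-3}$, for all $i$,*

$$
|w_i|_1^2\le Cd,\qquad\|w_i-\omega_i\|^2\le C\tau^2d\log d,\qquad|w_i-\omega_i|_1^2\le C\log d.
$$

PROOF. We have $|\omega_i|_1^2\le M^2(d+1)$. Thus $X=y_l\,\omega_i^Ty$ satisfies $\|X\|_{\psi_1}\le Cd^{1/2}$, and $\mathbb EX^2\le C\log d$ by Lemma 1 with $D=d$. Splitting at $|X|=Cd^{1/2}\log d$ as in that lemma gives

$$
\mathbb E|X|^m\le C\,m!\,(Cd^{1/2}\log d)^{m-2}\log d\qquad(m\ge2).
$$

By Bernstein's inequality, with the stated probability, $|S-\Sigma|_\infty\le C\tau$ and

$$
\max_i|S\omega_i-e_i|_\infty\le C\{\tau(\log d)^{1/2}+\tau^2d^{1/2}\log d\}\le\mu.
$$

So $\omega_i$ is feasible and $|w_i|_1\le|\omega_i|_1$. Hence $h=w_i-\omega_i$ satisfies $|h|_1\le2(d+1)^{1/2}\|h\|$ and $|Sh|_\infty\le2\mu$. It follows that

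$$
M^{-1}\|h\|^2\le h^T\Sigma h\le2\mu|h|_1+C\tau|h|_1^2\le C\mu d^{1/2}\|h\|+Cd\tau\|h\|^2.
$$

For $d\tau\le c$, this gives $\|h\|\le C\mu d^{1/2}$ and $|h|_1\le C\mu d\le C(\log d)^{1/2}$. □

The next lemma changes the covariance of two dense linear combinations at a very small statistical cost. Perturbing a law on a rare event is a classical device [Bahadur and Savage (1956)]. Here it must also respect the tail bound on each coordinate. Put $\vartheta=1/32$.

LEMMA 5. *Let $\|\Omega-I\|\le2\vartheta$ and $\Sigma=\Omega^{-1}$. Let $N_1,N_2,\ldots$ be disjoint sets of $k$ coordinates. For each $i$, let $a_{i1},\ldots,a_{ig}$ be orthonormal vectors that are supported on $N_i$ and have entries $\pm k^{-1/2}$ there. Let $1\le L\le\log(ek/g)$ and $q=\vartheta/(kL)$.*

*There is a law $P_0$ with covariance matrix $\Sigma$ such that the following holds. For any $a=a_{ir}$ and $a'=a_{jr}$ with $i\ne j$, and any $|t|\le1/2$, there is a law $P_t$ with covariance matrix*

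$$
\Sigma_t=\Sigma+\vartheta t(aa'^T+a'a^T)
$$

*and*

$$
\max\{\chi^2(P_t\|P_0),\ \chi^2(P_0\|P_t)\}\le2qt^2. \tag{4.6}
$$

*All these laws have mean zero and satisfy* (A) *and* (B). *If $L=1$, they satisfy $|y|_\infty\le3$. With $B=(\Omega a,\Omega a')$,*

$$
\Sigma_t^{-1}=\Omega-B\Big\{\vartheta t\begin{pmatrix}0&1\\1&0\end{pmatrix}+R_t\Big\}B^T,\qquad\|R_t\|\le Ct^2. \tag{4.7}
$$

PROOF. Let $\Sigma_*=\Sigma-\vartheta\sum_{i,r}a_{ir}a_{ir}^T$. Then $\|\Sigma_*-I\|\le1/15+1/32<1/8$. Write $\Sigma_*=W_*(I+F)W_*$, where $W_*$ is diagonal and $F$ has zero diagonal. Then $\|F\|\le2/7$.

We first realize $\Sigma_*$ by a bounded vector, using the device of Krivine (1979). Let $F'$ have entries $\sin(\pi F_{lm}/2)$. The operator norm is submultiplicative for entrywise products, so $\|F'\|\le\sinh(\pi/7)<1$. Take $\xi\sim N(0,I+F')$ and $x=W_*\operatorname{sgn}(\xi)$. By the arcsine formula, $x$ has covariance matrix $\Sigma_*$. Also $|x|_\infty^2\le9/8$.

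Independently of $x$, draw a label $\kappa\in\{0,1,\ldots,g\}$, giving probability $q$ to each nonzero value. Draw also independent uniform signs $\varepsilon_1,\varepsilon_2,\ldots$. Let $P_0$ be the law of

$$
y=x+1\{\kappa\ne0\}(\vartheta/q)^{1/2}\sum_l\varepsilon_l\,a_{l\kappa}.
$$

To define $P_t$, multiply the law of $(\kappa,\varepsilon)$ by the density $f=1+t\,1\{\kappa=r\}\varepsilon_i\varepsilon_j$. The means are zero and the covariance matrices are as stated, with eigenvalues in $[1/2,2]$. Under $P_0$,

$$
\mathbb Ef^2=1+qt^2,\qquad\mathbb Ef^{-1}=1+qt^2/(1-t^2).
$$

Since $y$ is a fixed function of $(x,\kappa,\varepsilon)$, (4.6) follows.

The second term of $y$ has entries of absolute value at most $L^{1/2}$, and it vanishes with probability $1-gq$. This gives the bound for $L=1$. In general,

$$
\mathbb Ee^{y_l^2/4}\le e^{9/16}(1+gq\,e^{L/2})\le e^{9/16}(1+\vartheta e^{1/2})<2.
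$$

Finally, (4.7) is the Woodbury formula. □

LEMMA 6. *Let $k\ge2$ be a power of two, let $1\le g\le k$ and $G\ge1$ be integers with $2k^2G\le p$, and let $1\le L\le\log(ek/g)$. Suppose that $\mathcal P$ contains every law that satisfies* (A) *and* (B), *has $|\mathcal E|\le12Ggk^2$, and has maximum degree at most $4k$. Then*

$$
\min\{\mathcal R(\Omega;\mathcal P),\mathcal R(\Psi;\mathcal P)\}\ge c\,Ggk^2\min\Big\{\frac1k,\ \frac{kL\log(2G)}n\Big\}.
$$

*If $L=1$, only laws with $|y|_\infty\le3$ are needed.*

PROOF. *One block.* Let $H$ be the symmetric Sylvester–Hadamard matrix of order $k$. It has entries $\pm1$ and norm $k^{1/2}$. A block consists of $k$ disjoint sets $N_1,\ldots,N_k$ of $k$ leaves each, together with hubs $(i,r)$, $i\le k$, $r\le g$. It has at most $2k^2$ vertices.

Let $e_{ir}$ be the coordinate vector of hub $(i,r)$. Let $a_{ir}$ be the $r$th row of $k^{-1/2}H$, placed on $N_i$. Put

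$$
\Omega=I+\vartheta\sum_{i,r}(e_{ir}a_{ir}^T+a_{ir}e_{ir}^T)+b\sum_{r}\sum_{i,j}H_{ij}e_{ir}e_{jr}^T,\qquad
b^2=c_1\min\Big\{\frac1k,\frac{kL\log(2G)}n\Big\}.
$$

The vectors $e_{ir}$ and $a_{ir}$ are jointly orthonormal. Hence $\|\Omega-I\|\le\vartheta+bk^{1/2}\le2\vartheta$ for small $c_1$, and Lemma 5 applies. Call the edges $\{(i,r),(j,r)\}$, $i\ne j$, *marked*. There are $\nu=gk(k-1)/2$ of them, and each has an entry of absolute value $b$.

Fix a marked edge $e=\{(i,r),(j,r)\}$, and take $a=a_{ir}$ and $a'=a_{jr}$. We have

$$
\Omega a_{ir}=a_{ir}+\vartheta e_{ir}.
$$

By (4.7), the entry of $\Sigma_t^{-1}$ at $e$ is $bH_{ij}-\vartheta^3t+O(t^2)$. By continuity it vanishes at some $t=t(e)$ with $|t(e)|\le2b/\vartheta^3$, provided that $c_1$ is small.

Moreover, $\Sigma_t^{-1}-\Omega$ is supported on the $2k+2$ vertices in $N_i\cup N_j\cup\{(i,r),(j,r)\}$. So both $\Omega$ and $\Sigma_t^{-1}$ have maximum degree at most $4k$. Both have at most $3gk^2+(2k+2)^2\le12gk^2$ nonzero off-diagonal entries.

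*Many blocks.* Take $G$ independent blocks, and fill the remaining coordinates with independent signs. Call a set $J$ of marked edges admissible if it has at most one edge in each block. Let $Q_J$ be the law of the sample when the block containing $e\in J$ has law $P_{t(e)}$ and all other blocks have law $P_0$. The underlying law belongs to $\mathcal P$, and its precision matrix vanishes on $J$.

Put $m=\lceil G/2\rceil$. By (4.6) and the choice of $b$, for $e\in J$ and small $c_1$,

$$
1+\chi^2(Q_{J\setminus e}\|Q_J)\le\exp\{2nq\,t(e)^2\}\le2m.
$$

Hence $Q_{J\setminus e}(A)\le\{2mQ_J(A)\}^{1/2}$ for every event $A$.

Let an estimator satisfy the first requirement in (2.1), and let $\hat{\mathcal E}$ be its set of edges. For an admissible $J$ of size $m$, the events $A_e=\{\hat{\mathcal E}\cap J=\{e\}\}$, $e\in J$, are disjoint. Each entails a false positive under $Q_J$, so $\sum_{e\in J}Q_J(A_e)\le0.02$. Under $Q_{J\setminus e}$, selecting $e$ entails either $A_e$ or a false positive in $J\setminus e$. By concavity of the square root,

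$$
\frac1m\sum_{e\in J}Q_{J\setminus e}(e\in\hat{\mathcal E})\le0.02+\frac1m\sum_{e\in J}\{2mQ_J(A_e)\}^{1/2}\le0.22.
$$

Now choose $J$ uniformly among admissible sets of size $m$, and $e$ uniformly in $J$. Given $J'=J\setminus e$, the edge $e$ is uniform among the marked edges of the $G-m+1\ge G/2$ blocks not met by $J'$. So for some $J'$, the expected fraction of these edges selected under $Q_{J'}$ is at most $0.22$.

By Markov's inequality, with probability at least $0.56$ at least half of them are estimated as zero. The squared error for $\Omega$ is then at least $G\nu b^2/4$. The same argument applies to $\Psi$, because $|\psi_{ij}|\ge|\omega_{ij}|/2$ for these laws. □

PROOF OF THEOREM 1. *Lower bound.* Let $k$ be the largest power of two with $12k^2\le\min(s,p)$. Put

$$
g=\min\{k,\lfloor s/(12k^2)\rfloor\},\qquad G=1,\qquad L=\log(ek/g).
$$

Then $gk^3\ge c\varphi$ and $k^2L\le n$. Lemma 6 gives the bound $c\varphi L/n$. If $s\le p$, then $g\le3$ and $L\ge c\log s$. Taking $L=1$ instead gives the version for bounded data.

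*Upper bound.* Condition on the event of Lemma 3, and apply Lemma 2 with $D=p$. By (4.2)–(4.4), $|\check\omega_{ij}-\omega_{ij}|\le\delta_{ij}$ for all $i,j$. Thus there are no false positives. This step uses only $\|\tilde\Omega\|\le C$, and no sparsity.

A deleted edge has $|\omega_{ij}|\le2\delta_{ij}$. Hence

$$
\|\hat\Psi-\Psi\|_F^2\le Cs\tau^2+C\sum_{\mathcal E}\delta_{ij}^2,\qquad
\|\hat\Omega-\Omega\|_F^2\le C(p+s)\tau^2+C\sum_{\mathcal E}\delta_{ij}^2. \tag{4.8}
$$

Since $\mathcal E\subset U\times U$ and $|U|\le p$, (4.5) and the Cauchy–Schwarz inequality give

$$
\sum_{\mathcal E}\ell_i\ell_j\le Cs^2,\qquad\sum_{\mathcal E}(\ell_i\ell_j)^{1/2}\le Cs^{3/2},\qquad\sum_{i\in U}\ell_i^{1/2}\le C(ps)^{1/2}. \tag{4.9}
$$

We bound $\sum_{\mathcal E}v_{ij}$ in three ways. First, (4.1) and (4.9) give the bound $C\lambda s^{3/2}$. Second,

$$
\sum_{i,j}v_{ij}=\mathbb E\|\tilde\Omega y\|^4\le C\,\mathbb E\|y\|^4\le Cp^2.
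$$

Third, call $i\in U$ heavy if $\ell_i>p^{1/2}$. By (4.1), edges with an endpoint that is not heavy contribute at most $C\lambda sp^{1/2}$. There are at most $Cs/p^{1/2}$ heavy vertices, and each satisfies

$$
\sum_jv_{ij}=\mathbb EZ_i^2\|\tilde\Omega y\|^2\le C\sum_l\mathbb EZ_i^2y_l^2\le Cp\lambda.
$$

The three bounds together give $\sum_{\mathcal E}v_{ij}\le C\lambda\varphi$. As $s\le\varphi$, (4.3) and (4.9) imply

$$
\tau^2\sum_{\mathcal E}\hat v_{ij}\le C(\varphi\lambda\tau^2+s^2\lambda^2\tau^4).
$$

For the bias terms, (4.4), (4.5) and (4.9) give

$$
\begin{aligned}
\sum_{\mathcal E}\hat\gamma_i\hat\gamma_j
&\le C\Big(\sum_{i\in U}\|u_i\|^2\Big)^2+C\sum_{i\in U}\|u_i\|^2\sum_{j\in U}\eta_j+C\sum_{\mathcal E}\eta_i\eta_j\\
&\le C\big(s^2+s^{3/2}p\lambda+s^{3/2}p\lambda^2\big)\tau^4.
\end{aligned}
$$

Since $s\le p^2$, we have $s^2\le s^{3/2}p$. Checking each of the three terms in $\varphi$ shows that $s^{3/2}p\le(p+s)\varphi$. Therefore

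$$
\sum_{\mathcal E}\delta_{ij}^2\le C\varphi\lambda\tau^2\{1+(p+s)\lambda\tau^2\}.
$$

With (4.8), this proves the theorem. □

PROOF OF COROLLARY 1. If $s=O\{(p/\log p)^{2/3}\}$, then $\varphi\log^2p=O(p\log p)$, and the upper bound applies. For $s<50$, use $\mathcal P_s\subset\mathcal P_{50}$.

In the second case, divide the lower bound by $(p+s)\log p/n$. For $s\le p$, the ratio is at least $cs^{3/2}\log s/(p\log p)$. For $s>p$, it is at least $c\min(p^{1/2},p^2/s)/\log p$. Both quantities tend to infinity. □

PROOF OF THEOREM 2. The lower bound is proved as in Theorem 1, since $k^2L\le s\log p\le n$. For the upper bound, replace the thresholds in (2.3) by

$$
\delta_{ij}=C\tau\{\min(\ell_i,\ell_j)\log p\}^{1/2}+Cs\tau^2.
$$

By (4.1), (4.2) and (4.5), these bound $|\check\omega_{ij}-\omega_{ij}|$. By (4.9), $\sum_{\mathcal E}\delta_{ij}^2\le C(s^{3/2}\tau^2\log p+s^3\tau^4)$. Now apply (4.8). □

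PROOF OF THEOREM 3. For the lower bound, let $k$ be the largest power of two with $4k\le d$. Take $g=k$, $L=1$ and $G=\lfloor p/(2k^2)\rfloor\ge p^{2\epsilon}$. Lemma 6 gives the bound $cpk\min(1/k,k\log p/n)$, as required.

If $d\tau>c$, the identity matrix attains the upper bound. Otherwise, compute the vectors $w_i$ of Lemma 4 from the first half of the sample. Apply Lemma 2 with $D=d$, so that $\lambda=\log d$. We have

$$
\|u_i\|\|u_j\|\le C\tau^2d\log d\le C\tau d^{1/2},\qquad\ell_i\ell_j\lambda^2\tau^2\le C\log^2d\le Cd.
$$

Thus $\delta_{ij}=C\tau(\hat v_{ij}+d)^{1/2}$ bounds $|\check\omega_{ij}-\omega_{ij}|$, and $\delta_{ij}^2\le C\tau^2(v_{ij}+d)$. Delete entries of (2.2) using these thresholds. There are no false positives, and (4.8) holds with $s=pd$.

It remains to show that $\sum_{\mathcal E}v_{ij}\le Cpd^2$. Since $v_{ij}\le(v_{ii}+v_{jj})/2$, it suffices to prove $\sum_i\mathbb EZ_i^4\le Cpd$.

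The matrix $\Omega$ has norm at most $M$ on $\ell_2$ and at most $M(d+1)^{1/2}$ on $\ell_\infty$. By the Riesz–Thorin theorem, its norm on $\ell_4$ is at most $M(d+1)^{1/4}$. Hence

$$
\sum_i\mathbb E(\omega_i^Ty)^4\le Cd\sum_l\mathbb Ey_l^4\le Cpd.
$$

By Lemma 4, $\mathbb E\{(w_i-\omega_i)^Ty\}^4\le C|w_i-\omega_i|_1^4\le Cd$ for each $i$. This completes the proof. □

PROOF OF THEOREM 4. *Upper bound.* Since $\|\omega_i\|\le M$, the maximum degree is at most $M^2d_\theta$. If $n\ge Cd_\theta\log d_\theta\log p/\theta^2$, then $n\ge Cd_\theta^2\log p$. Lemma 4 therefore applies and gives $\max_i|w_i-\omega_i|_\infty<\theta/2$. Thresholding at $\theta/2$ recovers $\mathcal E$.

*Lower bound.* All laws must now satisfy the signal condition. We ensure this by placing the perturbation on entries that are already nonzero.

Let $c_2$ be a small constant, and let $k'$ be the largest power of two not exceeding $\min(d,c_2^2\theta^{-2})$. Then $k'$ is of order $d_\theta$, and it is as large as we wish if $d_0$ is large and $\theta_0$ is small. Write $k'=2k+2$.

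A block consists of hubs $1,2$ and two sets $N_1,N_2$ of $k$ leaves. Let $a_i=k^{-1/2}1_{N_i}$. Let $H^\circ$ be the symmetric Sylvester–Hadamard matrix of order $k'$ with its $(1,2)$ and $(2,1)$ entries replaced by zero. Put

$$
\Omega=I+\vartheta\sum_{i=1}^2(e_ia_i^T+a_ie_i^T)+2\theta H^\circ.
$$

Since $\theta\sqrt{k'}\le c_2$, we have $\|\Omega-I\|\le2\vartheta$ and $\vartheta k^{-1/2}\ge4\theta$. Thus $\omega_{12}=0$, while every other off-diagonal pair has an entry of absolute value at least $2\theta$. Also

$$
|\Omega a_i-\vartheta e_i|_\infty\le\zeta:=k^{-1/2}+2c_2.
$$

Apply Lemma 5 with $g=1$, $L=\log(ek)$ and $t=2\theta/\vartheta^3$. By (4.7),

$$
\big|\Sigma_t^{-1}-\Omega+2\theta(e_1e_2^T+e_2e_1^T)\big|_\infty\le C\theta(\zeta+\theta)\le\theta.
$$

The last inequality holds once $c_2$ and $\theta_0$ are small and $k$ is large. So $P_0$ and $P_t$ both satisfy the degree and signal conditions, and their graphs differ in the edge $\{1,2\}$.

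Take $G=\lfloor p/k'\rfloor$ independent blocks, and fill the other coordinates with independent signs. Let $Q_0$ be the law of the sample when all blocks have law $P_0$. Let $Q_l$ be its law when block $l$ alone has law $P_t$.

Under $Q_0$, the likelihood ratios $dQ_l/dQ_0$ are independent and have mean one. By (4.6),

$$
\chi^2\Big(G^{-1}\sum_{l=1}^GQ_l\ \Big\|\ Q_0\Big)\le G^{-1}\{\exp(2nqt^2)-1\}.
$$

If $2nqt^2\le\log(1+G/25)$, the total variation distance between these two laws is at most $1/10$. A procedure that finds the graph with probability $0.98$ would make this distance at least $0.96$. Hence

$$
n^*(p,d,\theta)\ge\frac{\log(1+G/25)}{2qt^2}\ge c\,\frac{kL\log(ep/d_\theta)}{\theta^2}.
$$

Since $k$ is of order $d_\theta$, this proves the theorem. Taking $L=1$ gives the version for bounded data in Remark 1. □
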